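\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\Desc}{\mathrm{Descend}}

\title{Least-squares optimization using unreliable random models:\\
complexity for every probability of accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
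\maketitle

\begin{abstract}
Stochastic trust-region and Levenberg-Marquardt methods work with models that
are accurate with some probability $p$ and function estimates that are accurate
with some probability $q$. Both may be arbitrary the rest of the time. In this
generality, the existing guarantees need accurate information to be in the
majority.

In this paper, we characterize the expected number of evaluations that the best
algorithm needs to reach an $\epsilon$-stationary point, for every pair $(p,q)$
with $p>0$. The limit of tractability is one third, and not one half. If
$\max\{p,q\}>1/3$, then $\cO(\epsilon^{-2}\log(1/\epsilon))$ evaluations
suffice, which is optimal up to the logarithm. Below this level, the complexity
jumps at the reciprocal of every integer: if $1/(k+1)<\max\{p,q\}\le 1/k$ and
$k\ge3$, it is $\exp\big(\Theta(\epsilon^{-(2-2^{3-k})})\big)$. The upper bounds
are independent of the dimension and come from one recursive descent method.
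The lower bounds hold for all randomized algorithms, even when accurate answers
are exact. We discuss consequences for ensemble methods and for optimization
with several imperfect simulators.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many nonlinear least-squares problems, the residual and its Jacobian come
from a procedure that sometimes fails. An ensemble may be degenerate, a
subsample may contain outliers, or a simulation may break down without warning.
The resulting errors need not be small or centered, and the user cannot tell
which evaluations are affected. Methods based on random models were designed for
this situation. They only assume that each evaluation is accurate with a fixed
probability, conditionally on the past. A basic question about this paradigm is
how small that probability can be.

When function values are exact, the answer is known. Bandeira et
al.~\cite{BSV} proved convergence of a trust-region method whose models are
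accurate with probability at least $1/2$, and Bergou et al.~\cite{BGV} adapted
the approach to the Levenberg-Marquardt method. The analysis of Gratton et
al.~\cite{GRVZ} allows any positive probability, because exact values expose bad
steps. Scheinberg and Xie~\cite{SX} recently treated gradients that are
corrupted most of the time together with noisy values, provided that the errors
in the values have small mean and bounded moments. A broad account of inexact
oracles is given in~\cite{BCS}.

The situation changes when the function estimates can be arbitrarily wrong too.
This setting was studied for trust-region methods by Chen et al.~\cite{CMS} and
Blanchet et al.~\cite{BCMS}. For least-squares problems, Bergou, Diouane,
Kungurtsev and Royer~\cite{BDKR} considered models accurate with probability $p$
and estimates accurate with probability $q$. They showed that a
Levenberg-Marquardt method reaches a gradient norm of $\epsilon$ after
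$\cO(\epsilon^{-2})$ iterations in expectation. Their bound carries the factor
$pq/(2pq-1)$, and requires $pq>1/2$ as well as a small value of $(1-p)(1-q)$.
Such conditions can be enforced by repeating evaluations and aggregating them
robustly~\cite{NY,LR}, as long as accurate evaluations form a majority. To the
best of our knowledge, neither an efficient algorithm nor a hardness result is
available in this framework when $p,q\le1/2$.

A majority of outliers has been studied in statistics under the name of
list-decodable learning, where one returns several answers and asks that one of
them be good~\cite{BBV,CSV}. The closest work of this kind is that of
Diakonikolas et al.~\cite{DKPT}, who find stationary points when gradients are
corrupted by additive noise whose law does not depend on the query point. That
assumption lets them follow each candidate consistently from one point to the
next. Random models offer no such consistency, and the number of plausible
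trajectories can grow with every step. As for lower bounds, the classical ones
for exact~\cite{CDHS} and for unbiased~\cite{ACDFSW} gradients are polynomial in
$1/\epsilon$.

In this paper, we determine what can be achieved under the accuracy model
of~\cite{BDKR}, for all values of $p$ and $q$ and over all algorithms. As in
that work, we measure the expected time until an $\epsilon$-stationary point is
first visited. We also determine how many points an algorithm must return if one
of them is to be $\epsilon$-stationary. Both quantities are governed by
$\max\{p,q\}$, as follows (Theorems~\ref{th:main} and~\ref{th:list}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
$\max\{p,q\}$ & expected number of evaluations & points to return\\
\hline
$(1/2,\,1]$ & $\Theta(\epsilon^{-2})$ & $1$\\
$(1/3,\,1/2]$ & $\Omega(\epsilon^{-2})$ and $\cO(\epsilon^{-2}\log(1/\epsilon))$ & $2$\\
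$(1/4,\,1/3]$ & $\exp\Theta(\epsilon^{-1})$ & $\exp\Theta(\epsilon^{-1})$\\
$(1/5,\,1/4]$ & $\exp\Theta(\epsilon^{-3/2})$ & $\exp\Theta(\epsilon^{-3/2})$\\
$(\frac1{k+1},\,\frac1k]$, $k\ge3$ & $\exp\Theta(\epsilon^{-(2-2^{3-k})})$
 & $\exp\Theta(\epsilon^{-(2-2^{3-k})})$\\
\hline
\end{tabular}
\end{center}
The first row follows from standard tools and is included for completeness. The
other rows are new. They show that nearly the rate of exact gradient descent
survives when almost two thirds of the information is adversarial, and that no
polynomial bound is possible beyond this point. We do not close the logarithmic
gap in the second row.

The paper proceeds as follows. Section~\ref{sec:algo} presents a descent method
that operates on short lists of estimates. Section~\ref{sec:proba} states the
probabilistic requirements and shows how to produce such lists. The upper and
lower bounds are derived in Section~\ref{sec:theory}, and two applications are
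given in Section~\ref{sec:applis}. We conclude in Section~\ref{sec:concl}. The
hard instances are built in Appendix~\ref{app}.

\section{A descent algorithm based on lists of estimates}
\label{sec:algo}

We consider the problem
\begin{equation}\label{eq:pb}
 \min_{x\in\real^n} f(x):=\tfrac12\|r(x)\|^2,
\end{equation}
where $r:\real^n\to\real^\ell$ is continuously differentiable with Jacobian $J$,
and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. A point
$x$ is \emph{$\epsilon$-stationary} if
$\|\nabla f(x)\|=\|J(x)^\top r(x)\|\le\epsilon$.

\begin{assumption}\label{as:f}
The gradient $\nabla f$ is $\nu$-Lipschitz continuous on $\real^n$, and the
starting point satisfies $f(x_0)\le\Delta$.
\end{assumption}

Our bounds are expressed in terms of
\[
 N:=\frac{\nu\Delta}{\epsilon^2}
 \qquad\text{and}\qquad
 \alpha_j:=1-2^{2-j}\quad(j\ge2).
\]
Replacing $r$ by
$x\mapsto\frac{8\sqrt\nu}{\epsilon}\,r\big(x_0+\frac{\epsilon}{8\nu}x\big)$
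gives an equivalent problem with
\begin{equation}\label{eq:units}
 x_0=0,\qquad \nu=1,\qquad \epsilon=8,\qquad \Delta=64N.
\end{equation}
We use these units whenever we describe or analyze our algorithm.

\subsection{Candidates and list oracles}

\begin{definition}\label{def:cand}
A \emph{candidate at $x$} is a triple $(x,v,g)$ with \emph{value} $v\in\real$
and $g\in\real^n$. It is \emph{true} if $|v-f(x)|\le1$ and
$\|g-\nabla f(x)\|\le1$, and \emph{terminal} if $\|g\|\le7$. A
\emph{$j$-list oracle} $\cL$ answers a query $x$ with at most $j$ candidates at
$x$. The answer is \emph{sound} if it contains a true candidate.
\end{definition}

The point of a true terminal candidate is $\epsilon$-stationary. From any
nonterminal candidate we take the step $-g/\|g\|$. This is the scaled
Levenberg-Marquardt step $-(J^\top J+\mu\|g\|I)^{-1}g$ of~\cite{BDKR}, with
$\mu=1$ and the Gauss-Newton matrix omitted. Our lower bounds will show that
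this matrix does not help in the worst case.

A sequence of true candidates becomes terminal within $\cO(N)$ steps. Following
every candidate therefore costs $j^{\cO(N)}$ queries. Two observations improve
on this. First, if all $j$ candidates at some point have low values, then $f$ is
low there whichever of them is true. All other hypotheses can then be dropped.
Second, if a hypothesis has descended by $t$ and has a moderate gradient, then
by smoothness it predicts low values within a distance of order $\sqrt t$. High
candidates may be ignored while we explore that neighborhood. So either the
search collapses to a single point, or it locally deals with lists of length
$j-1$.

\subsection{Algorithmic framework}

Algorithm~\ref{alg} applies this alternative recursively. The variable $U$ is an
upper bound on the value of a true candidate at the latest restart. The variable
$t$ is the decrease obtained since then, and $D$ is the total decrease requested.

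\begin{algo}[$\Desc_j(\cL,S,U_0,D)$]\label{alg}
\leavevmode
\begin{description}
\item[Initialization] The inputs are a $j$-list oracle $\cL$ with $j\ge1$, a set
$S$ of at most $j$ candidates at a common point $\bar x$, and numbers $U_0$ and
$D\ge1$. Set $U=U_0$ and $t=0$.
\item[While $U-t>U_0-D$,] perform the following \emph{round}.
\begin{enumerate}
\item Set $d=\max\big\{1,\ \sqrt t/(4\cdot3^{j-1})\big\}$ and $\tau=U-(t+d)/2$.
\item Define the $(j-1)$-list oracle $\cL'$ as follows. Given $y$, it queries
$\cL(y)$ and discards the candidates of value larger than $\tau$. If fewer than
$j$ remain, it returns them. If $j$ remain, a \emph{restart} occurs: the round
is abandoned, along with any recursive call it has launched, $S$ becomes the set
of these $j$ candidates, $U\leftarrow\tau$, $t\leftarrow0$, and control goes
back to the loop test.
\item Replace $S$ by the union, over all $c=(x,v,g)\in S$, of the sets
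\[
\begin{cases}
 \{c\} &\text{if }\|g\|\le7,\\
 \cL'(x-g/\|g\|) &\text{if }\|g\|>\max\{7,2d\},\\
 \Desc_{j-1}(\cL',\{c\},U-t,d) &\text{otherwise.}
\end{cases}
\]
\item Set $t\leftarrow t+d$.
\end{enumerate}
\item[Return] $S$.
\end{description}
\end{algo}

The recursion stops at $j=1$. Indeed, when $t=0$ we have $d=1$, so the third
case of Step~3 does not occur. For $j=1$ the oracle $\cL'$ only returns empty
lists, so whenever $t>0$ all members of $S$ are terminal.

\section{Probabilistic properties of models, estimates and lists}
\label{sec:proba}

\subsection{Random models and estimates}

We use the accuracy conditions of~\cite{BDKR}, with fixed constants
$\kappa_{ef},\kappa_{eg},\varepsilon_f>0$. An algorithm accesses the problem
through \emph{calls}, each made at a point $x$ and with a parameter $\mu>0$ of
its choice.

\begin{definition}\label{def:oracle}
A \emph{model call} returns a pair $(r_m,J_m)$, which is accurate if
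\[
 \|J_m^\top r_m-\nabla f(x)\|\le\frac{\kappa_{eg}}{\mu}
 \qquad\text{and}\qquad
 \big|\tfrac12\|r_m\|^2-f(x)\big|\le\frac{\kappa_{ef}}{\mu^2}.
\]
An \emph{estimate call} returns a vector $\hat r$, which is accurate if
$|\frac12\|\hat r\|^2-f(x)|\le\varepsilon_f/\mu^2$. Let $p\in(0,1]$ and
$q\in[0,1]$. A \emph{$(p,q)$-oracle} is any answering mechanism such that,
conditionally on the past, every model call is accurate with probability at
least $p$ and every estimate call is accurate with probability at least $q$.
\end{definition}

Nothing is assumed about inaccurate answers. The case $q=0$ means that only
models are available. From now on we set
\begin{equation}\label{eq:k}
 k:=\Big\lfloor\frac1{\max\{p,q\}}\Big\rfloor,
 \qquad\text{so that}\qquad
 \frac1{k+1}<\max\{p,q\}\le\frac1k .
\end{equation}

\subsection{From random answers to sound lists}

We begin with a list version of the classical majority argument of Nemirovski
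and Yudin~\cite{NY}.

\begin{lemma}\label{lem:cluster}
Let $\pi\in(0,1]$, $j=\lfloor1/\pi\rfloor$ and $\gamma=\pi-\frac1{j+1}>0$. Let
$Y_1,\dots,Y_b$ be random vectors in a normed space. Suppose that each of them
lies within $\eta$ of a fixed vector $y^*$ with probability at least $\pi$,
conditionally on the previous ones. Knowing $\eta$, one can select at most $j$
of the $Y_i$ so that, with probability at least $1-e^{-2\gamma^2b}$, a selected
vector lies within $5\eta$ of $y^*$.
\end{lemma}

\begin{proof}
Call $Y_i$ popular if more than $b/(j+1)$ samples lie within $2\eta$ of it.
Select a maximal set of popular samples with mutual distances larger than
$4\eta$. The balls of radius $2\eta$ around them are disjoint, so there are at
most $j$ of them. By the Azuma-Hoeffding inequality, with the stated probability
more than $b/(j+1)$ samples lie within $\eta$ of $y^*$. Any such sample is then
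popular, hence within $4\eta$ of a selected one.
\end{proof}

The next result explains why only the larger of the two probabilities matters.

\begin{proposition}\label{prop:lists}
Let Assumption~\ref{as:f} hold, in the units~\eqref{eq:units}. For every $x$ and
$\delta\in(0,1/4]$, one can compute a list of at most $k$ candidates at $x$ that
is sound with probability at least $1-\delta$, conditionally on the past. This
takes at most $C\ln(1/\delta)$ calls to a $(p,q)$-oracle, the first of which is
at $x$. The constant $C$ depends only on $p$ and $q$.
\end{proposition}

\begin{proof}
Equip pairs $(v,g)$ with the norm $\max\{|v|,\|g\|\}$. By taking $\mu$ large, we
can make the error of accurate answers as small as we wish. Let
$k'=\lfloor1/p\rfloor$ and $\varrho=1/(12k'^3)$. Apply Lemma~\ref{lem:cluster}
to the pairs $(\frac12\|r_m\|^2,J_m^\top r_m)$ given by repeated model calls at
$x$. This yields at most $k'$ pairs $(v_i,g_i)$. With probability at least
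$1-\delta/2$, one of them, with index $i^*$, is within $\varrho^2$ of
$(f(x),\nabla f(x))$. If there are at most $k$ pairs, we are done. This is
always so when $p\ge q$.

Otherwise $q>p$, and we shorten the list by probing one nearby point. We claim
that there is a vector $s$ with $\|s\|\le\varrho$ such that the numbers
$l_i=v_i+g_i^\top s$ satisfy
\begin{equation}\label{eq:sep}
 |l_i-l_{i'}|\ \ge\ \varrho\,k'^{-3}\max\{|v_i-v_{i'}|,\|g_i-g_{i'}\|\}
 \qquad\text{for all }i,i'.
\end{equation}
To see this, fix an orthonormal basis of the span of the $g_i$. Draw $s$ in this
span, with independent coordinates uniform on
$[-\varrho/\sqrt{k'},\varrho/\sqrt{k'}]$. Write $a=v_i-v_{i'}$ and
$g=g_i-g_{i'}$. If $|a|\ge\|g\|$, then $|a+g^\top s|\ge|a|/2$,
and~\eqref{eq:sep} holds for this pair. If $|a|<\|g\|$, pick a coordinate of $g$
of magnitude at least $\|g\|/\sqrt{k'}$. Given the other coordinates of $s$, the
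number $g^\top s$ is uniform on an interval of length at least
$2\varrho\|g\|/k'$. Hence~\eqref{eq:sep} fails for this pair with probability at
most $k'^{-2}$. There are fewer than $k'^2/2$ pairs, and the claim follows.
Finding $s$ requires no call.

Now apply Lemma~\ref{lem:cluster} to estimate calls at $x+s$. We obtain at most
$k$ numbers, and with probability at least $1-\delta/2$ one of them, $w$, is
within $\varrho^2$ of $f(x+s)$. For each number, keep an index $i$ whose $l_i$
is closest to it. On the two good events,
\[
 |l_{i^*}-w|\le\varrho^2+\varrho^3+\tfrac12\varrho^2+\varrho^2\le3\varrho^2 ,
\]
so the index $i$ kept for $w$ has $|l_i-l_{i^*}|\le6\varrho^2$.
By~\eqref{eq:sep}, the pair $(v_i,g_i)$ is within $6k'^3\varrho=1/2$ of
$(v_{i^*},g_{i^*})$. Thus $(x,v_i,g_i)$ is true.
\end{proof}

\section{Complexity analysis}
\label{sec:theory}

We first analyze Algorithm~\ref{alg} for an arbitrary sequence of lists. We then
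state the structural result behind the lower bounds, and finally combine the
two.

\subsection{Deterministic results}

In this subsection, Assumption~\ref{as:f} holds in the units~\eqref{eq:units}.
Define $b_2=\ln2$ and $b_j=\ln j+10\cdot3^{j-1}b_{j-1}$ for $j\ge3$, and let
\[
 B_1(D):=1,\qquad B_j(D):=\exp(b_jD^{\alpha_j})\quad(j\ge2).
\]
For $D\ge1$, the function $B_j$ is nondecreasing and at least $j$. Note that
$B_2\equiv2$. The first lemma does not require the lists to be sound.

\begin{lemma}\label{lem:cost}
Every run of $\Desc_j(\cL,S,U_0,D)$ is finite, and the following hold throughout
the run.
\begin{enumerate}
\item[(i)] All query points, and all points of candidates in $S$, lie within
$3^jD$ of $\bar x$.
\item[(ii)] $|S|\le B_j(D)$.
\item[(iii)] At most $3^jD\prod_{i=1}^jB_i(D)$ queries are made to $\cL$.
\end{enumerate}
\end{lemma}

\begin{proof}
A completed round adds $d$ to $t$. A restart lowers $U$ by $(t+d)/2$ and resets
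$t$. Hence, when a round begins, the values of $d$ in all earlier rounds sum to
$2(U_0-U)+t$. The loop test gives $(U_0-U)+t<D$, so this sum is less than $2D$,
and $t<D$. It follows that
\begin{equation}\label{eq:sumd}
 1\le d\le\sqrt D\ \text{ in every round},
 \qquad\text{and}\qquad \sum_{\text{rounds}}d\le3D,
\end{equation}
where the sum includes abandoned rounds. We now argue by induction on $j$, and
write $\Gamma=3^{j-1}$. Finiteness follows from~\eqref{eq:sumd}.

(i) Every point queried or produced in a round is within $\Gamma d$ of the point
of a member of $S$ at the start of that round. This holds for a unit step, and
it holds for a recursive call by induction. Summing and using~\eqref{eq:sumd}
gives the bound $3\Gamma D$.

(ii) Initially and after each restart we have $|S|\le j$. For $j\le2$, a
completed round does not increase $|S|$. For $j\ge3$, it multiplies $|S|$ by at
most $B_{j-1}(\sqrt D)$. Since $\sqrt t\le4\Gamma d$ and $d\ge1$,
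\[
 \sqrt{t+d}-\sqrt t=\frac{d}{\sqrt{t+d}+\sqrt t}
 \ge\frac{d}{2\sqrt t+d}\ge\frac1{9\Gamma}.
\]
As $t<D$ when a round begins, at most $9\Gamma\sqrt D+1\le10\Gamma\sqrt D$
rounds can be completed in a row. Using $(1+\alpha_{j-1})/2=\alpha_j$, we get
\[
 \ln|S|\le\ln j+10\Gamma\,b_{j-1}D^{(1+\alpha_{j-1})/2}\le b_jD^{\alpha_j}.
\]

(iii) In one round, each member of $S$ causes at most
$\Gamma d\prod_{i<j}B_i(D)$ queries. The bound follows from (ii)
and~\eqref{eq:sumd}.
\end{proof}

The second lemma shows that filtering and restarting never lose the truth.

\begin{lemma}\label{lem:correct}
Consider a run of $\Desc_j(\cL,S,U_0,D)$ that is not abandoned by a caller and
in which every answer of $\cL$ is sound. Suppose that the input $S$ contains a
true candidate of value at most $U_0$. Then the output contains a true candidate
that is terminal or has value at most $U_0-D$.
\end{lemma}

\begin{proof}
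We use induction on $j$, and prove the following invariant: at each loop test,
$S$ contains a true candidate that is terminal or has value at most $U-t$. It
holds initially, and at the last test it gives the conclusion.

If a round ends with a restart, then $j$ candidates of a sound list passed the
filter. They make up the whole list. So the new set $S$ contains a true
candidate of value at most $\tau$, which is the new value of $U-t$.

Suppose that the round is completed, and let $c=(x,v,g)$ be the candidate given
by the invariant at its start. If $c$ is terminal, it stays in $S$. Otherwise
$v\le U-t$, and there are two cases.

\emph{Case 1: $\|g\|>\max\{7,2d\}$.} Let $x^+=x-g/\|g\|$. Since $c$ is true,
\begin{equation}\label{eq:step}
 f(x^+)\le f(x)-\frac{\nabla f(x)^\top g}{\|g\|}+\frac12
 \le f(x)-\|g\|+\frac32 .
\end{equation}
A true candidate at $x^+$ therefore has value at most
\[
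 v-\|g\|+\tfrac72\ \le\ v-\tfrac12\|g\|\ \le\ U-t-d\ \le\ \tau .
\]
It passes the filter, and the invariant is preserved.

\emph{Case 2: $7<\|g\|\le2d$.} Then $j\ge2$ and $d>1$, so that
$t=16\Gamma^2d^2$ with $\Gamma=3^{j-1}$. By Lemma~\ref{lem:cost}(i), the
recursive call launched from $c$ only queries points $y$ with
$\|y-x\|\le\Gamma d$. A true candidate at such a point has value at most
\[
 f(y)+1\le v+2+(2d+1)\Gamma d+\tfrac12\Gamma^2d^2
 \le v+6\Gamma^2d^2\le U-\tfrac58t\le\tau,
\]
where the last inequality uses $d\le t/4$. Hence all answers of $\cL'$ to this
recursive call are sound. By induction, the call returns a true candidate that
is terminal or has value at most $U-t-d$.
\end{proof}

\begin{proposition}\label{prop:det}
Let $\cL$ be a $k$-list oracle and $D=64N+3$. The run
$\Desc_k(\cL,\cL(0),64N+1,D)$ makes at most
\[
 W_k:=1+3^kD\prod_{i=1}^kB_i(D)
\]
queries and returns at most $B_k(D)$ candidates, all located at queried points.
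If every answer of $\cL$ is sound, one of these points is $\epsilon$-stationary.
\end{proposition}

\begin{proof}
The counts come from Lemma~\ref{lem:cost}. By Lemma~\ref{lem:correct}, the
output contains a true candidate that is terminal or has value at most $-2$. The
latter is impossible because $f\ge0$.
\end{proof}

\subsection{A key construction}

The lower bounds rest on a statement that involves no algorithm and no
probability. There exist very many functions that have no approximate stationary
point in common, although only $k$ different behaviors can be observed near any
given point. Recall that two functions have the same \emph{germ} at $x$ if they
coincide on a neighborhood of $x$.

\begin{theorem}\label{th:family}
For every $k\ge2$, there are constants $c_k,N_k>0$ with the following property.
If $N\ge N_k$, there are $M\ge\max\{2,\exp(c_kN^{\alpha_k})\}$ residual
functions $r_a:\real^n\to\real$, with $n\le2kN^{\alpha_k}$, such that:
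\begin{enumerate}
\item[(i)] each $f_a=\frac12r_a^2$ satisfies Assumption~\ref{as:f} with $x_0=0$,
and the Jacobian $J_a$ of $r_a$ is bounded by $\sqrt\nu$;
\item[(ii)] no point is $\epsilon$-stationary for two of the functions $f_a$;
\item[(iii)] at every point of $\real^n$, the functions $r_a$ have at most $k$
distinct germs.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app}. It mirrors the recursion of
Algorithm~\ref{alg}. Each function is a valley of depth $D$ cut into a common
background, and the background slopes back to the entrance so that it creates no
stationary point. Backgrounds of this kind go back to lower bounds for fixed
points and local minima~\cite{HPV,Vav}. Smooth walls of height $D$ must have
width of order $\sqrt D$, so the valley has room for about $\sqrt D$ successive
forks. At each fork, the correct branch is designated by a family of the same
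type, with depth $\sqrt D$ and one germ fewer. The number $M_k(D)$ of functions
therefore obeys
\[
 \log M_k(D)=\sqrt D\,\log M_{k-1}(\sqrt D),\qquad M_2=2 ,
\]
whose solution is $\log_2M_k(D)=D^{\alpha_k}$. The main difficulty is to close
the wrong branches without creating either a stationary point or an extra germ.

\subsection{Complexity bounds}

We allow any randomized algorithm that accesses $r$ only through calls. It may
know $\nu$, $\Delta$, $\epsilon$, $p$, $q$ and the accuracy constants. Let
$T_\epsilon$ be the index of its first call at an $\epsilon$-stationary point,
and define
\[
 \cT:=\inf_{\text{algorithms}}\ \sup\ \E[T_\epsilon].
\]
The supremum is over all dimensions, all problems satisfying
Assumption~\ref{as:f}, and all $(p,q)$-oracles.

\begin{theorem}\label{th:main}
Let $p\in(0,1]$, $q\in[0,1]$, and let $k$ be given by~\eqref{eq:k}. There are
constants $c,C,N_0>0$, depending only on $p$ and $q$, such that whenever
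$N=\nu\Delta/\epsilon^2\ge N_0$,
\[
\begin{array}{rcccll}
 cN&\le&\cT&\le&CN&\quad\text{if }k=1,\\[2pt]
 cN&\le&\cT&\le&CN\ln N&\quad\text{if }k=2,\\[2pt]
 \exp\big(cN^{1-2^{2-k}}\big)&\le&\cT&\le&\exp\big(CN^{1-2^{2-k}}\big)
 &\quad\text{if }k\ge3 .
\end{array}
\]
In particular, $\cT$ is bounded by a polynomial in $1/\epsilon$ if and only if
$\max\{p,q\}>1/3$.
\end{theorem}

\begin{proof}
\emph{Upper bound for $k\ge2$.} Perform the run of Proposition~\ref{prop:det},
and produce each list by Proposition~\ref{prop:lists} with $\delta=1/(3W_k)$.
The run makes $\cO(W_k\ln W_k)$ calls. With probability at least $2/3$ all its
lists are sound, and then one of its calls is at an $\epsilon$-stationary point.
This holds conditionally on any previous runs, so repeating the run gives
$\E[T_\epsilon]=\cO(W_k\ln W_k)$. It remains to note that $W_2=1+18D=\cO(N)$ and
that $\ln W_k=\cO(N^{\alpha_k})$ for $k\ge3$.

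\emph{Upper bound for $k=1$.} Work in the units~\eqref{eq:units}. At the current
point $x$, compute a list with $\delta=1/4$, at the cost of $\cO(1)$ calls. If
it holds a candidate with $g\ne0$, move to $x-g/\|g\|$, and otherwise stay at
$x$. Suppose that $G=\|\nabla f(x)\|>8$. By~\eqref{eq:step}, a sound list
changes $f$ by at most $-G+5/2$, while any list changes $f$ by at most $G+1/2$.
The conditional expectation of the change is thus at most $-G/2+2\le-2$. Since
$f\ge0$, the expected number of steps before an $\epsilon$-stationary point is
reached is at most $f(0)/2\le32N$.

\emph{Lower bound for $k\le2$.} Carmon et al.~\cite[Theorem~2]{CDHS} prove the
following. For every randomized algorithm with access to exact values and
derivatives, there is a smooth function $\phi$ with $\nu$-Lipschitz gradient and
$\phi(0)-\inf\phi\le\Delta/2$ on which the median number of queries needed to
reach an $\epsilon$-stationary point is $\Omega(N)$. Take
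$r=\sqrt{2(\phi-\phi(0)+\Delta)}$ and the exact oracle, which can be simulated
from $\phi$ after one query at $0$.

\emph{Lower bound for $k\ge3$.} Take the family of Theorem~\ref{th:family}. At
each $x$, write the distinct pairs $(r_a(x),J_a(x))$ in a fixed order, and
repeat the last one if needed to obtain a table with exactly $k$ entries.
Consider the oracle that answers each call with an independent, uniformly chosen
entry of the table, keeping only the residual for an estimate call. For every
$a$, each answer is exact with probability at least $1/k\ge\max\{p,q\}$. This
single mechanism is therefore a $(p,q)$-oracle for all $M$ problems.

Run any algorithm against it, and let $T^a$ be the index of the first call at an
$\epsilon$-stationary point of $f_a$. By Theorem~\ref{th:family}(ii), the finite
$T^a$ are distinct positive integers. Hence $\sum_aT^a\ge M(M+1)/2$, and
$\E[T^a]\ge M/2$ for some $a$.
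\end{proof}

For $k\ge2$, an algorithm may visit a stationary point without being able to
recognize it. The next result quantifies this, and shows that the obstruction
for $k\ge3$ cannot be removed by making more calls.

\begin{theorem}\label{th:list}
Let $\Lambda$ be the least integer for which some algorithm, making any finite
number of calls, returns at most $\Lambda$ points that include an
$\epsilon$-stationary one with probability at least $2/3$, for every problem
satisfying Assumption~\ref{as:f} and every $(p,q)$-oracle. For $N$ large enough,
$\Lambda=1$ if $k=1$, $\Lambda=2$ if $k=2$, and
$\ln\Lambda=\Theta(N^{\alpha_k})$ if $k\ge3$.
\end{theorem}

\begin{proof}
One run of Proposition~\ref{prop:det}, with lists computed for
$\delta=1/(3W_k)$, gives $\Lambda\le B_k(64N+3)$. For $k\ge2$, use the table
oracle from the previous proof. The law of the output does not depend on $a$,
and each returned point is $\epsilon$-stationary for at most one $f_a$. Summing
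the success probabilities over $a$ gives $\Lambda\ge2M/3$. For $k=2$, this
forces $\Lambda\ge2$.
\end{proof}

The lower bounds use a simple oracle. It has no memory, its accurate answers are
exact, and its wrong answers come from legitimate problems with bounded
Jacobians. Since Theorem~\ref{th:family} counts germs, the bounds are unchanged
if the answers also contain any other local information on $r$.

\begin{remark}
In~\cite{BDKR}, estimates come in pairs, at $x$ and at $x+s$ with
$\|s\|\le2/\mu$, and $q$ bounds the probability that both are accurate. Our
upper bounds apply to this variant, since one member of the pair can be ignored.
For the lower bounds, build the family with $\min\{\nu,\varepsilon_f/2\}$ in
place of $\nu$. Draw one table entry at $x$, with value $v$ and gradient $g$,
and report the values $v$ and $\max\{0,v+g^\top s\}$. Both are accurate when the
entry is exact, so the thresholds and the powers of $\epsilon$ are the same. The
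scaled stopping tests of~\cite{BDKR} have the form $\|r\|\le\epsilon_p$ or
$\|J^\top r\|\le\epsilon_d\|r\|^\beta$ with $\beta\ge0$. They are covered by our
upper bounds with $\epsilon=\epsilon_d\epsilon_p^\beta$.
\end{remark}

\section{Applications}
\label{sec:applis}

\subsection{Ensemble methods}

In data assimilation, one ensemble may serve to build the model and to estimate
the function values. Bergou et al.~\cite{BDKR} point out that the resulting
correlations are outside their analysis, which needs the estimates to be
reliable conditionally on the model. Theorem~\ref{th:main} with $q=0$ shows that
separate estimates are not needed at all. If each freshly drawn ensemble gives
an accurate model with probability $p>1/3$, then $\cO(N\ln N)$ ensembles suffice
in expectation. If $p\le1/3$, estimates that are no more reliable than the
models do not improve the order of $\ln\cT$. These statements take the
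probability $p$ as given, and say nothing about the ensemble size needed to
achieve it.

\subsection{Several imperfect simulators}

Suppose that $k$ deterministic codes each return a residual and a Jacobian, and
that at every point at least one code is exact. Which one is unknown and may
depend on the point, as happens when the codes have different domains of
validity. Together they form a sound $k$-list oracle. By
Proposition~\ref{prop:det}, two such codes can be used to reach an
$\epsilon$-stationary point in $\cO(N)$ evaluations, the same order as with one
exact code. With $k\ge3$ codes, the worst-case cost is
$\exp\Theta(N^{\alpha_k})$. For the lower bound, let the $i$-th code return the
$i$-th entry of the table in the proof of Theorem~\ref{th:main}.

\section{Conclusion}
\label{sec:concl}

We have characterized the cost of least-squares optimization with random models
and estimates over the whole range of accuracy probabilities. An accurate
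majority is needed to single out a stationary point. It is not needed to reach
one quickly, and for that task the threshold is $\max\{p,q\}=1/3$. At and below
the threshold, the logarithm of the complexity is a power of $1/\epsilon$ that
jumps each time $\max\{p,q\}$ reaches the reciprocal of an integer. Our method
only uses values and gradients of $f$, so the results also hold for general
smooth nonnegative objectives.

Some questions remain. We do not know whether the factor $\ln N$ is necessary
when $1/3<\max\{p,q\}\le1/2$. Our method uses $\nu$, $\Delta$ and $\epsilon$,
and a practical version would adapt its regularization parameter instead.
Finally, the hard instances have a dimension that grows with $1/\epsilon$, and
the complexity in fixed dimension is not addressed here.

\appendix
\section{Proof of Theorem~\ref{th:family}}
\label{app}

The notation in this appendix is independent of that of Algorithm~\ref{alg}. Fix
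a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$,
$\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Define
\[
 \rho(v):=\int_0^v\sigma,\qquad [v]_L:=v-\rho(v-L).
\]
Then $\max\{v-1,0\}\le\rho(v)\le\max\{v,0\}$. The truncation $[v]_L$ is
nondecreasing, equals $v$ for $v\le L$, is constant for $v\ge L+1$, and is at
most $\min\{v,L+1\}$.

For a closed convex set $\cC$ with projection $\Pi_\cC$, we write
$\nn(y)=y-\Pi_\cC(y)$. This map is the gradient of
$\frac12\operatorname{dist}(\cdot,\cC)^2$. It is $1$-Lipschitz and acts
blockwise on product sets. We also use the standard inequality
\begin{equation}\label{eq:self}
 \|\nabla\phi\|^2\le2K\phi,
\end{equation}
valid for every nonnegative $\phi$ with $K$-Lipschitz gradient on a Euclidean
space.

\begin{definition}
Let $j\ge2$ and $R\ge1$ be integers, and let $K\ge1$. A \emph{$(j,R,K)$-system}
is a finite family $\{h_a\}_{a\in\cA}$ of $C^\infty$ functions on $\real^n$,
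together with a closed convex set $\cC\ni0$, such that:
\begin{enumerate}
\item[(S1)] $0\le h_a\le KR$ and $\|\nabla^2h_a\|\le K$ everywhere;
\item[(S2)] $\nabla h_a^\top\nn\ge0$ everywhere;
\item[(S3)] $\|\nabla h_a\|+\|\nn\|\ge1/K$ wherever $h_a\ge R$;
\item[(S4)] the sets $\{h_a\le2R\}$ are pairwise disjoint;
\item[(S5)] the functions $h_a$ have at most $j$ distinct germs at every point.
\end{enumerate}
\end{definition}

\subsection{Labels}

Let $|\cA|=2^m$ with $m\ge1$. The ball of radius $12$ about the origin of
$\real^m$ contains points $e_a$, $a\in\cA$, with mutual distances at least $6$.
Indeed, the balls of radius $6$ around a maximal such set cover it, and one
compares volumes. Let $\mathcal B\subset\real^m$ be the closed ball of radius
$12R$ about the origin, and define
\[
 d_a(z):=\big[\,\|z/R-e_a\|^2\,\big]_{625}.
\]

\begin{lemma}\label{lem:label}
There is an absolute constant $K_0\ge626$ such that the following hold, with
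$\nn$ taken relative to $\mathcal B$.
\begin{enumerate}
\item[(i)] $0\le d_a\le626$, $\|\nabla d_a\|\le K_0/R$,
$\|\nabla^2d_a\|\le K_0/R^2$, and $\nabla d_a^\top\nn\ge0$.
\item[(ii)] $R\|\nabla d_a\|+\|\nn\|\ge1$ wherever $d_a\ge1$.
\item[(iii)] The sets $\{d_a\le4\}$ are pairwise disjoint.
\end{enumerate}
In particular, for $m=1$ the two functions $Rd_a$ form a $(2,R,K_0)$-system.
\end{lemma}

\begin{proof}
The function $\zeta\mapsto[\|\zeta\|^2]_{625}$ is constant for
$\|\zeta\|^2\ge626$, so its first two derivatives are bounded independently of
the dimension. The gradient $\nabla d_a(z)$ is a nonnegative multiple of
$z-Re_a$. If $\nn(z)\ne0$, then $\nn(z)$ is a positive multiple of $z$, and
$z^\top(z-Re_a)\ge0$ because $\|z\|>12R$. This proves (i). If $\|z\|>13R$, then
$\|\nn(z)\|\ge1$. Otherwise $\|z/R-e_a\|\le25$, so that
$R\|\nabla d_a\|=2\sqrt{d_a}$. This proves (ii). Finally, $d_a(z)\le4$ means
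that $\|z/R-e_a\|\le2$, which gives (iii).
\end{proof}

\subsection{One fork}

Fix a $(j,R,K)$-system $\{h_a\}$ on $\real^n$ with $2^m$ members, and set
\[
 W:=K+626,\qquad A:=4W,\qquad H:=19A .
\]
Let $\xi=(y,z)\in\real^n\times\real^m$, with $\nn(\xi)$ taken relative to
$\cC\times\mathcal B$. Writing $s=h_a(y)/R$ and $d=d_a(z)$, define
\[
 w_a(\xi):=s+d+\sigma(s-1)\,(626-d).
\]
Descent on $w_a$ first brings $y$ to the bottom of $h_a$, and then brings $z$ to
the label $Re_a$. As a function of $(s,d)$, it satisfies
\begin{equation}\label{eq:w}
 s+d\le w\le W,\qquad \partial_sw\ge1,\qquad \partial_dw=1-\sigma(s-1)\ge0 .
\end{equation}
We now add a scalar variable $t$ that measures progress along the valley. With
$\tau=t/R$, define
\begin{align*}
 \chi(\tau)&:=\sigma(\tau-2)-\sigma(\tau-6),\qquad
 \beta(\tau):=2A\big(\rho(\tau-1)-\rho(\tau-7)\big),\\
 \Xi(\tau,w)&:=\sigma(\tau)\,w+\beta(\tau)\,\sigma(w-2)-\chi(\tau)\,\rho(w-3),\\
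 P_a(t,\xi)&:=R\,\Xi\big(\tau,w_a(\xi)\big)
 +HR^2\,\sigma(\tau-4)\,\sigma\big(d_a(z)-2\big).
\end{align*}
The first term of $\Xi$ switches $w_a$ on. The last term of $P_a$ raises a high
wall around the label of $a$. While the wall rises, the term in $\chi$ flattens
the large values of $w_a$, which keeps the number of germs low. The term in
$\beta$ is a ramp that prevents stationary points in the flattened region.

\begin{lemma}\label{lem:fork}
There is a constant $K_1$, depending only on $K$, such that the following hold.
\begin{enumerate}
\item[(i)] $P_a\ge0$, $P_a=0$ for $t\le0$, and $P_a$ does not depend on $t$ for
$t\ge8R$. Moreover, $\partial_tP_a\ge-A/2$, $\nabla_\xi P_a^\top\nn(\xi)\ge0$
and $\|\nabla^2P_a\|\le K_1$.
\item[(ii)] At every $(t,\xi)$, the function $P_a$ is in at least one of three
states:
\begin{itemize}
\item \emph{free:} $\partial_tP_a\le A/2$ and $P_a\le WR$;
\item \emph{blocked:} $\partial_tP_a\ge A$;
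\item \emph{steered:} $\|\nabla_\xi P_a\|+\|\nn(\xi)\|\ge1/K$.
\end{itemize}
\item[(iii)] If $t<5R$, the functions $P_a$ have at most $j$ germs at $(t,\xi)$.
If $t\ge5R$, at most one index $a$ satisfies $P_a(t,\xi)<HR^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives
\begin{align*}
 \partial_w\Xi&=\sigma(\tau)+\beta(\tau)\sigma'(w-2)-\chi(\tau)\sigma(w-3),\\
 \partial_tP_a&=\sigma'(\tau)w+\beta'(\tau)\sigma(w-2)-\chi'(\tau)\rho(w-3)
   +HR\,\sigma'(\tau-4)\sigma(d-2),\\
 \nabla_yP_a&=(\partial_w\Xi)(\partial_sw)\,\nabla h_a,\\
 \nabla_zP_a&=\big((\partial_w\Xi)(\partial_dw)
   +HR\,\sigma(\tau-4)\sigma'(d-2)\big)\,R\nabla d_a .
\end{align*}

(i) We have $0\le\chi\le\sigma$ and $\beta\ge0$, so $\partial_w\Xi\ge0$. As
$\Xi(\tau,0)=0$, it follows that $\Xi\ge0$ for $w\ge0$, and $P_a\ge0$. All
functions of $\tau$ in the definition vanish for $\tau\le0$ and are constant for
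$\tau\ge8$. In $\partial_tP_a$, only the third term can be negative, and it is
at least $-2W=-A/2$. The gradients in $y$ and $z$ are nonnegative multiples of
$\nabla h_a$ and $\nabla d_a$. So (S2) and Lemma~\ref{lem:label}(i) give
$\nabla_\xi P_a^\top\nn\ge0$.

For the Hessian, the implied constants below depend only on $K$. The first term
of $P_a$ is $R$ times a function of $(\tau,s,d)\in\real\times[0,K]\times[0,626]$
whose first two derivatives are $\cO(1)$. Each of $\tau,s,d$ has gradient
$\cO(R^{-1/2})$ and Hessian $\cO(R^{-1})$. For $s$, this follows from (S1)
and~\eqref{eq:self}. The second term is $R^2$ times a function of $(\tau,d)$
whose first two derivatives are $\cO(1)$. Both $\tau$ and $d$ have gradient
$\cO(R^{-1})$ and Hessian $\cO(R^{-2})$. The chain rule gives
$\|\nabla^2P_a\|=\cO(1)$.

(ii) We distinguish four cases.
\begin{enumerate}
\item If $\tau\le1$, then $P_a=R\sigma(\tau)w\le WR$ and
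$\partial_tP_a=\sigma'(\tau)w\le A/2$. The state is free.
\item If $\tau>1$ and $w\le2$, then $d\le2$ by~\eqref{eq:w}. Hence $P_a=Rw$ and
$\partial_tP_a=0$. The state is free.
\item If $2\le\tau\le7$ and $w\ge3$, then $\beta'(\tau)\sigma(w-2)=2A$, so that
$\partial_tP_a\ge3A/2$. The state is blocked.
\item In the remaining case, $\tau>1$, $w>2$ and $\chi(\tau)\sigma(w-3)=0$, so
that $\partial_w\Xi\ge1$. If $s\ge1$, then $\|\nabla_yP_a\|\ge\|\nabla h_a\|$
and (S3) applies. If $s<1$, then $w=s+d$, so $d>1$ and $\partial_dw=1$. Then
$\|\nabla_zP_a\|\ge R\|\nabla d_a\|$ and Lemma~\ref{lem:label}(ii) applies. The
state is steered.
\end{enumerate}

(iii) We first show that the $w_a$ have at most $j$ germs at $\xi$. If
$h_a(y)>2R$, then $w_a=h_a/R+626$ near $\xi$, so the germ of $h_a$ determines
that of $w_a$. By (S4), at most one index has $h_a(y)\le2R$, and no other index
shares its germ of $h_a$. The claim follows from (S5).

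If $t<4R$, the wall term vanishes near $(t,\xi)$. Then $P_a$ is a fixed function
of $(t,w_a)$, and there are at most $j$ germs. If $4R\le t<5R$, then
$\sigma=\chi=1$ near $\tau$. For every $a$ with $d_a(z)>4$ we have $w_a>4$ near
$\xi$, and so, near $(t,\xi)$,
\[
 P_a=R\big([4]_3+\beta(\tau)\big)+HR^2\sigma(\tau-4).
\]
This does not depend on $a$. At most one index has $d_a(z)\le4$, so there are at
most $2\le j$ germs. Finally, if $t\ge5R$ and $P_a<HR^2$, then $d_a(z)<3$, which
holds for at most one index.
\end{proof}

\subsection{A chain of forks}

\begin{proposition}\label{prop:chain}
Suppose that there is a $(j,R,K)$-system with $2^m$ members in dimension $n$,
where $m\ge1$. Then there is a $(j+1,R^2,K^+)$-system with $2^{mR}$ members in
dimension $1+R(n+m)$, where $K^+$ depends only on $K$.
\end{proposition}

\begin{proof}
Let $D=R^2$, $t_*=14D$, and $t_i=9(i-1)R$ for $i=1,\dots,R$. For
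$\theta\in\cA^R$, define the following functions of $(t,\xi_1,\dots,\xi_R)$:
\begin{align*}
 Q_\theta&:=\sum_{i=1}^RP_{\theta_i}(t-t_i,\xi_i),\\
 u_\theta&:=3AD+A[t]_{t_*}-Q_\theta,\\
 \Psi_\theta&:=t-D\,\rho(u_\theta/D)+3AD+(A-1)(t_*+1).
\end{align*}
The valley of $\theta$ is the set $\{u_\theta>0\}$. Outside it, $\Psi_\theta$
equals $t$ plus a constant, which is the background. Let
\[
 \varphi(t):=t+\rho(-t-1)-\rho(t-t_*-2).
\]
This function is the identity on $[-1,t_*+2]$, has values in $[-2,t_*+3]$, and
satisfies $0\le\varphi'\le1$ and $|\varphi''|\le2$. The new system is
\[
 h^+_\theta(t,\xi_1,\dots,\xi_R):=\frac1{2A}\Psi_\theta\big(\varphi(t),\xi_1,\dots,\xi_R\big),
 \qquad
 \cC^+:=[0,t_*+1]\times(\cC\times\mathcal B)^R .
\]

We first collect some facts, and omit the index $\theta$. The intervals
$[t_i,t_i+8R]$ are disjoint and contained in $[0,9D)$. Hence, near any point, at
most one fork depends on $t$. It follows that $\nabla^2Q$ is block diagonal
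after a permutation of the variables, with $\|\nabla^2Q\|\le K_1$, and that
$\partial_tu\le3A/2$. With $\lambda:=\sigma(u/D)\in[0,1]$, we have
\begin{equation}\label{eq:grad}
 \partial_t\Psi=1-\lambda\,\partial_tu,\qquad
 \nabla_{\xi_i}\Psi=\lambda\,\nabla_\xi P_{\theta_i}(t-t_i,\xi_i).
\end{equation}
Let $t\in[-2,t_*+3]$. Since $[t]_{t_*}\le14D+1\le15D$,
\begin{equation}\label{eq:Q}
 u\ge0\quad\Longrightarrow\quad Q\le18AD<HR^2 .
\end{equation}
Since $[t]_{t_*}\ge-2\ge-2D$,
\begin{equation}\label{eq:free}
 Q\le WD\quad\Longrightarrow\quad u\ge(A-W)D\ge D
 \quad\Longrightarrow\quad\lambda=1 .
\end{equation}
Finally, $0\le D\rho(u/D)\le3AD+A[t]_{t_*}$ and $t\ge[t]_{t_*}$ give
\begin{equation}\label{eq:range}
 0\ \le\ (A-1)\big(t_*+1-[t]_{t_*}\big)\ \le\ \Psi\ \le\ 19AD .
\end{equation}

\emph{Property (S1).} By~\eqref{eq:range}, $0\le h^+\le10D$. Next,
\[
 \nabla^2\Psi=-\lambda\nabla^2u-\frac{\sigma'(u/D)}{D}\,\nabla u\,\nabla u^\top ,
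\]
and $\|\nabla^2u\|\le2A+K_1$. The second term vanishes unless $u>0$. In that
case, \eqref{eq:self} and~\eqref{eq:Q} give $\|\nabla u\|\le A+6\sqrt{K_1AD}$.
So $\|\nabla^2\Psi\|$ is bounded in terms of $K$. Composition with $\varphi$
adds the term $\varphi''\,\partial_t\Psi$. Where $\varphi''\ne0$, no fork
depends on $t$, and $|\partial_t\Psi|\le A$.

\emph{Property (S2).} For the blocks $\xi_i$, use~\eqref{eq:grad} and
Lemma~\ref{lem:fork}(i). If $t<0$, then $\varphi(t)<0$. There $Q=0$ and
$\lambda=1$, so $\partial_t\Psi=1-A<0$. If $t>t_*+1$, then $\varphi(t)>t_*+1$.
There $\partial_tu=0$, so $\partial_t\Psi=1$. In both cases, the product of
$\partial_th^+$ with the $t$-component of $\nn$ is nonnegative.

\emph{Property (S3).} Suppose that $h^+\ge D$. If $t\notin[-1,t_*+2]$, then
$\|\nn\|\ge1$. So assume that $t\in[-1,t_*+2]$. Then $\Psi\ge2AD$ and
$\nabla h^+=\nabla\Psi/(2A)$. By Lemma~\ref{lem:fork}(ii), one of the following
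cases occurs.
\begin{enumerate}
\item \emph{Some fork is blocked.} It is then the only fork that depends on $t$.
Hence $\partial_tu\le0$ and $\partial_t\Psi\ge1$.
\item \emph{Some fork $i$ is steered.} If $\lambda\le1/(3A)$, then
$\partial_t\Psi\ge1/2$. Otherwise, \eqref{eq:grad} gives
$\|\nabla_{\xi_i}\Psi\|+\|\nn(\xi_i)\|\ge1/(3AK)$.
\item \emph{All forks are free.} Then $Q\le WD$, and $\lambda=1$
by~\eqref{eq:free}. If $t\ge t_*$, the inequality $D\rho(u/D)\ge u-D$ would give
\[
 \Psi\le t_*+2-At_*+(W+1)D+(A-1)(t_*+1)=A+1+(W+1)D<2AD,
\]
a contradiction. So $t<t_*$, whence $\partial_tu\ge A/2$ and
$\partial_t\Psi\le1-A/2\le-1$.
\end{enumerate}
In all cases, $\|\nabla h^+\|+\|\nn\|\ge1/(6A^2K)$.

\emph{Property (S4).} It suffices to show that, at a point with
$t\in[-2,t_*+3]$, at most one $\theta$ has $\Psi_\theta\le4AD$. For such a
$\theta$, \eqref{eq:range} gives $(A-1)(t_*-t)\le4AD$. Hence $t\ge t_*-5D=9D$,
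and $t-t_i\ge5R$ for every $i$. Moreover $u_\theta>0$, since otherwise
$\Psi_\theta\ge3AD+14(A-1)D>4AD$. By~\eqref{eq:Q}, every $i$ then satisfies
$P_{\theta_i}(t-t_i,\xi_i)<HR^2$. By Lemma~\ref{lem:fork}(iii), this determines
every $\theta_i$.

\emph{Property (S5).} Composition with $\varphi$ does not increase the number of
germs, so consider the $\Psi_\theta$ at a point with $t\in[-2,t_*+3]$. All
$\theta$ with $u_\theta<0$ share the background germ. Now consider those with
$u_\theta\ge0$. By~\eqref{eq:Q} and Lemma~\ref{lem:fork}(iii), they agree in
every coordinate $i$ with $t-t_i\ge5R$. The forks with $t-t_i<0$ vanish near the
point. At most one fork has $0\le t-t_i<5R$, and it has at most $j$ germs. The
total is at most $j+1$.
\end{proof}

\subsection{End of the proof}

Let $R_0\ge1$ be an integer. Start from the $(2,R_0,K_0)$-system of
Lemma~\ref{lem:label}, for which $n=m=1$, and apply
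Proposition~\ref{prop:chain} $k-2$ times. We obtain a $(k,D,K)$-system $\{h_a\}$
with $M=2^m$ members, where $K$ depends only on $k$ and
\[
 D=R_0^{2^{k-2}},\qquad m=R_0^{2^{k-2}-1}=D^{\alpha_k}.
\]
Each application increases the ratio $n/m$ by at most $2$, so $n\le2km$. Set
$N_k=16K^4$. For $N\ge N_k$, choose the largest $R_0$ for which $D\le N/N_k$.
Then $D\ge2^{-2^{k-2}}N/N_k$, which gives the stated bounds on $M$ and $n$.

Define
\[
 F_a:=h_a+\tfrac12\operatorname{dist}(\cdot,\cC)^2+D,\qquad
 f_a(x):=\frac{8K^3\epsilon^2}{\nu}\,F_a\Big(\frac{\nu\,x}{4K^2\epsilon}\Big),
 \qquad r_a:=\sqrt{2f_a}.
\]
The gradient $\nabla F_a=\nabla h_a+\nn$ is $2K$-Lipschitz, and $F_a(0)\le2KD$.
Hence $\nabla f_a$ is $\nu$-Lipschitz and
$f_a(0)\le16K^4D\epsilon^2/\nu\le\Delta$. As $f_a>0$, the residual $r_a$ is
continuously differentiable, and
$\|J_a\|^2=\|\nabla f_a\|^2/(2f_a)\le\nu$ by~\eqref{eq:self}. This proves (i).

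Wherever $h_a\ge D$, properties (S2) and (S3) give
\[
 \|\nabla F_a\|^2\ge\|\nabla h_a\|^2+\|\nn\|^2\ge\frac1{2K^2}.
\]
At the corresponding points, $\|\nabla f_a\|=2K\epsilon\|\nabla F_a\|>\epsilon$.
The $\epsilon$-stationary points of $f_a$ thus correspond to points of
$\{h_a<D\}$. These sets are pairwise disjoint by (S4), which proves (ii).
Finally, (iii) follows from (S5), because $r_a$ is obtained from $h_a$ by
operations that do not depend on $a$. \qed

\end{document}
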